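\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Tracking Through Singularities Without a Transversality Assumption:\\ A Replay-Homotopy Controller for Square Kinematic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
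A recent homotopy-continuation controller of Borisevich tracks a reference through a Jacobian singularity, provided that the singularity has corank one and that the closed loop meets it transversally and within a single time window. We show that at high gain this controller breaks down on an open set of planar problems, and we construct a one-parameter continuation controller that needs none of these conditions. The plant is $\dot x=u$, $y=f(x)$, with $f$ any square $C^2$ map and $x$ confined to a bounded convex region. The reference is any $C^1$ signal with known bounds on its range and speed, and no preview is used. The homotopy replays the recorded reference, rounded near the singular set to the edges of a lattice. Almost every lattice makes it regular for all references simultaneously. For a fixed small tolerance $\eps$ and every large $k$, the control satisfies $\|u\|\le k$, and the error exceeds the distance from the reference to the reachable set by at most $\eps$, except during transients. These last $O(1/k)$ each and fill a fraction $O(1/k)$ of the time, with constants that depend on $\eps$ but not on the reference. Once locked, the controller is exact feedback linearization on a prescribed compact regular set. It stores a window of the past reference and a finite table of set-point solutions; under an outward-pointing boundary condition the table is not needed. In general the order $1/k$ cannot be improved and the tolerance cannot be removed.
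\end{abstract}

\medskip
\noindent\textbf{Keywords:} trajectory tracking; kinematic singularity; decoupling singularity; feedback linearization; homotopy continuation; transversality; higher corank; bounded control.

\section{Introduction}

For the velocity-controlled system $\dot x=u$, $y=f(x)$, feedback linearization commands $u=Df(x)^{-1}\dot y^*$. This command is exact where the Jacobian is invertible and undefined where it is not. Borisevich \cite{B26} proposed to relax the tracking constraint along a chord,
\begin{equation}\label{eq:chord}
f(x)-y^*(t)=e\,b(t),\qquad b(t)=f(x_0)-y^*(t),
\end{equation}
and to regulate the scalar $e$ through the kernel of the augmented matrix $[Df\mid b]$. The main theorem there \cite[Theorem~1]{B26} gives a finite control, an $O(1/k)$ error away from the singularity, a bounded excursion at it, and re-locking afterwards. Besides smoothness and boundedness (A1), it assumes that every singularity met has corank one and is transversal to $b$ (A2), and that the authority over $e$ is bounded below outside one time window (A3). It is proved for the orientation that reflects at a fold.

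Assumptions (A2) and (A3) concern the closed-loop trajectory, which is not known in advance. One might hope that they hold for generic data, but Section~\ref{sec:motivating} shows that they do not. The solution curve of \eqref{eq:chord} moves with time, and the loop of it that carries the state can shrink to a point.

This paper removes both assumptions by changing the homotopy. We replace the chord by the recorded past of the reference. The solution curve is then fixed once and for all, and the passage of time only reveals more of it. Near the singular set we also round the record to the edges of a lattice. Transversality then has to hold for finitely many segments only, which a generic shift of the lattice arranges before the reference is known.

\paragraph{Contributions.}
\begin{enumerate}
\item A planar problem with only fold singularities on which the chord controller has no solution at high gain, under either orientation. The failure survives small perturbations of the data (Proposition~\ref{prop:trap}).
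\item A homotopy whose augmented Jacobian has full rank, with one margin for all references of given range and speed, for an arbitrary $C^2$ map on a bounded convex region (Lemma~\ref{lem:uniform}).
\item A tracking theorem in that setting with no hypothesis on the corank, type or number of the singularities (Theorem~\ref{thm:main}). It gives the prescribed bound $\|u\|\le k$, transients of duration $O(1/k)$, zero error when locked on a chosen regular set, and an error within a tolerance $\eps$ of the best possible at all other times outside the transients. Under conditions that involve only $f$ and the reference, it bounds the excursion additively, also when the state changes sheet.
\item Conditions under which no precomputed table is needed (Proposition~\ref{prop:online}) or the error is nearly optimal even during the transients that follow start-up (Propositions~\ref{prop:reflect} and~\ref{prop:forced}), and examples showing that the order $1/k$ and the tolerance are necessary (Proposition~\ref{prop:limits}).
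\item An extension to dynamic plants of any relative degree with an invertible input gain, bounded internal dynamics, a feasible reference and a start from rest (Corollary~\ref{cor:dynamic}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:setup}--\ref{sec:motivating} give the setting and the example. Sections~\ref{sec:homotopy}--\ref{sec:tracking} construct the controller and prove the main theorem. Section~\ref{sec:reflection} treats reflection and the limits of the result, Section~\ref{sec:dynamic} treats dynamic plants, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\paragraph{Continuation controllers.} The closest work is \cite{B26}. From it we take the internal clock $\mu$, the locking error $e=t-\mu$, motion along the unit kernel of an augmented Jacobian, and the authority $\rho$. For changes of sheet it gives an excursion estimate with a factor exponential in the product of gain and transit time. For corank $p$ it gives a rank criterion with $p$ parameters, and it leaves the flow through cusps and higher-corank points open. The later paper \cite{B26b} certifies continuation through simple folds in equilibrium networks, given bounds on conditioning and branch length. In our setting such bounds are conclusions.

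\paragraph{The path parameter as an unknown.} The idea of following the curve $f(x)=y^*(\mu)$ in the joint variable $(x,\mu)$ is established in robotics. See Kieffer \cite{Kieffer}, Nenchev's null-space method \cite{Nenchev}, and the reparametrizations of Lloyd and Hayward \cite{LH}. That progress may require retracing a path is the principle behind the mountain-climbing theorem \cite{GPY}. We add a causal modification of the path that makes the curve regular for every reference, and bounds on the recovery of real time.

\paragraph{Generic homotopies and jumps.} Regularizing one homotopy by a random parameter is the probability-one method of Chow, Mallet-Paret and Yorke \cite{CMY}; see also \cite{AG}. Hao and Zheng \cite{HZ} use random perturbations to avoid bifurcations in parameter tracking. Nets of solution curves appear in Diener's work on finding all roots \cite{Diener}, and jumps between branches appear in parametric optimization \cite{GGJ}. Hauser \cite{Hauser} computes inverse maps with few discontinuities on a discretized workspace, and our restart table is a crude object of that kind. The formula in Lemma~\ref{lem:lock} is a form of Skorokhod's reflection map \cite{Skorokhod}.

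\paragraph{Other controllers at singularities.} Damped least squares \cite{NH} keeps the command bounded, but it commands no motion along the kernel of the Jacobian, which is the direction of a change of sheet. Exact tracking at a singular point is analyzed in \cite{CIL}, and switching between exact and approximate linearization in \cite{TS}. The last two papers allow singular input gains, which we do not treat.

\section{Problem setup}\label{sec:setup}

As in \cite[Theorem~1]{B26}, the plant is
\begin{equation}\label{eq:plant}
\dot x=u,\qquad y=f(x),\qquad x,u,y\in\R^n .
\end{equation}
The state starts and must remain in $\Ob$, where $\Omega$ is a bounded open convex set of diameter $R$. The singular set is $\mathcal D=\{x:\det Df(x)=0\}$. Norms are Euclidean, $\mathbf e_i$ are the coordinate vectors, and $\sigma_{\min}$ is the $n$-th singular value.

\begin{assumption}\label{as:basic}
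The map $f:\R^n\to\R^n$ is $C^2$. A compact set $Y\subset\R^n$ and a speed $V>0$ are known, and the reference is \emph{admissible}: $y^*:[0,\infty)\to Y$ is $C^1$ with $\|\dot y^*\|\le V$.
\end{assumption}

This is the counterpart of (A1). At time $t$ the controller may use $y^*$ and $\dot y^*$ on $[0,t]$ only. The reference need not be feasible, and no controller can have an error below
\[
\gap(y^*(t)),\qquad\text{where}\quad \gap(y)=\min_{x\in\Ob}\|f(x)-y\| .
\]

\section{Motivating example}\label{sec:motivating}

The controller of \cite{B26} is
\begin{equation}\label{eq:old}
(\dot x,\dot\mu)=[Df\mid b]^\dagger\bigl(b+(1-e)\dot y^*\bigr)+k\,e\,\hat n,\qquad e=t-\mu,
\end{equation}
where $\hat n$ is a unit kernel vector of $[Df\mid b]$. Its last component $\rho$ is taken either nonnegative (the reflecting orientation) or of the sign of $\det Df$ (the crossing orientation). Started from $x_0$ with $f(x_0)=y^*(0)$ and $e=0$, the flow preserves \eqref{eq:chord}. Consider
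\begin{equation}\label{eq:example}
f(x)=\bigl(\phi(x_1)+\phi(x_2),\;x_2\bigr),\qquad \phi(s)=s^3-3s .
\end{equation}
This map is proper and onto, and its singular set consists of the two lines of folds $x_1=\pm1$.

\begin{proposition}[Robust failure of the chord homotopy]\label{prop:trap}
For the map \eqref{eq:example} there are a smooth reference and a state $x_0$ with $f(x_0)=y^*(0)$ such that, for all large $k$, the flow \eqref{eq:old} has no solution on $[0,2]$. This holds for either orientation and for any switching between them. It remains true for all data $(f,y^*,x_0)$ with $f\in C^2$ and $f(x_0)=y^*(0)$ that are sufficiently $C^1$-close.
\end{proposition}

\begin{proof}
Let $\Sigma=\{x_1<-1\}$, where $\det Df>0$. Take $x_0\in\Sigma$ with $f(x_0)=P=(4,3)$, and put $\theta(y)=(y_1-P_1)/(P_2-y_2)$. Let $U$ be the closed disc of radius $1/2$ about $(-1,-1)$. On $U$ we have $\theta\circ f\le0$, with equality only at the centre. Hence for small $s>0$ the point $x'=(-1-s,-1)$ is interior to $U$ and satisfies $\theta(f(x'))>\max_{\partial U}\theta\circ f$.

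On $[0,1]$ let $y^*=f(x^*)$, where $x^*$ is a smooth path in $\Sigma$ from $x_0$ to $x'$. On $[1,2]$ let $y^*$ run along the segment from $f(x')$ to $(5,-1)$. Both pieces are taken constant near their ends. Then
\begin{equation}\label{eq:trap}
\theta(y^*(t))>\max_{\partial U}\theta\circ f\quad(1\le t\le2),\qquad \theta(y^*(2))>\max_U\theta\circ f .
\end{equation}

Suppose that a solution exists on $[0,2]$. Consider $t\le1$, for as long as $x(t)$ is within a small fixed distance of $x^*(t)$ and $|e|\le1$. The two orientations then agree, and $\dot e=\beta-k\rho e$ with $|\beta|$ and $1/\rho>0$ bounded independently of $k$. Thus $e=O(1/k)$. By \eqref{eq:chord} and the inverse function theorem, $x-x^*=O(1/k)$. For large $k$ these estimates therefore persist up to $t=1$, and $x(1)$ is interior to $U$.

The constraint \eqref{eq:chord} reads $f(x)-P=(1-e)(y^*-P)$. So $\theta(f(x))=\theta(y^*)$ whenever $x\in U$ and $t\in[1,2]$. By the first inequality in \eqref{eq:trap} the state cannot reach $\partial U$. By the second it cannot be in $U$ at $t=2$, a contradiction.

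Under a small perturbation, with $P=y^*(0)$, the regular lift $x^*$ persists by the implicit function theorem, and the strict inequalities \eqref{eq:trap} persist too. The same proof applies.
\end{proof}

At the centre of $U$ the left null vector of $Df$ is $(1,0)$, and when $y^*=(4,-1)$ the direction $b=(0,4)$ is orthogonal to it. This nontransversal point is isolated, but the constraint draws the state into it.

\section{The replay homotopy and its augmented Jacobian}\label{sec:homotopy}

\subsection{Design data}

Choose a compact set $\Reg\subset\Omega\setminus\mathcal D$ and a $C^1$ cutoff $\chi:\R^n\to[0,1]$ equal to $1$ outside $\Reg$. The set $\{\chi=0\}$ is where tracking will be exact. It can be made to contain any given compact subset of $\Omega\setminus\mathcal D$. The choice $\Reg=\emptyset$, $\chi\equiv1$ is also allowed. Let $\sigma>0$ be a lower bound for $\sigma_{\min}(Df)$ on $\Reg$. Fix a tolerance $\eps>0$ satisfying the first condition below, and define a mesh and a sampling period:
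\begin{equation}\label{eq:design}
\eps\,\sup\|\nabla\chi\|\le\frac\sigma2,\qquad \Delta=\frac{\eps}{3\sqrt n},\qquad \tau=\frac\Delta V .
\end{equation}

\begin{definition}[Generic lattice]\label{def:lattice}
The lattice $\mathcal L=a+\Delta\mathbb Z^n$ is \emph{generic} if
\begin{enumerate}
\item[(i)] every vertex is a regular value of $f$ and lies outside $f(\partial\Omega)$;
\item[(ii)] for each $i$, the matrix $[Df(x)\mid\mathbf e_i]$ has rank $n$ whenever $f(x)\in\mathcal L+\R\mathbf e_i$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:generic}
The lattice is generic for almost every shift $a\in\R^n$.
\end{lemma}

\begin{proof}
Sard's theorem \cite{Sard} states that the critical values of a $C^s$ map from an open subset of $\R^j$ to $\R^l$ form a null set if $s\ge\max\{1,j-l+1\}$. Let $\pi_i$ delete the $i$-th coordinate. Condition (ii) is trivial for $n=1$. Otherwise it says that $\pi_iv$ is a regular value of the $C^2$ map $\pi_if:\R^n\to\R^{n-1}$ for every vertex $v$. Also $f(\partial\Omega)$ is null, as a Lipschitz image of a null set. So each of the countably many vertices excludes a null set of shifts.
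\end{proof}

Fix a generic lattice, and let $\mathcal V$ be the finite set of vertices within distance $\eps$ of $Y$. By the \emph{design data} we mean $f,\Omega,Y,V,\Reg,\chi,\sigma,\eps$ and $\mathcal L$.

\subsection{The homotopy}

Given a starting time $t_0\ge0$, put $t_j=t_0+j\tau$ for $j\in\mathbb Z$, and call the intervals $[t_j,t_{j+1}]$ \emph{slots}. For $j\ge0$ round the reference componentwise,
\[
v_j=a+\Delta\bigl\lfloor (y^*(t_j)-a)/\Delta+\tfrac12\bigr\rfloor .
\]
Since $V\tau=\Delta$, each coordinate of $v_j-v_{j-1}$ is $0$ or $\pm\Delta$. Let $\psi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. The \emph{staircase} $r$ equals $v_0$ for $\mu\le t_1$ and then moves one coordinate at a time:
\[
r_i(\mu)=v_{j-1,i}+(v_{j,i}-v_{j-1,i})\,\psi\bigl(n(\mu-t_j)/\tau-i+1\bigr),\qquad \mu\in[t_j,t_{j+1}],\ j\ge1 .
\]
The \emph{record} $p$ equals $y^*$ for $\mu\ge t_0$ and is faded in before that time:
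\[
p(\mu)=v_0+\psi\bigl((\mu-t_{-1})/\tau\bigr)\bigl[y^*(t_0)+(\mu-t_0)\dot y^*(t_0)-v_0\bigr],\qquad \mu\le t_0 .
\]
Both are $C^1$ on $\R$. Their values and derivatives at $\mu$ use the reference only up to time $\max\{\mu,t_0\}$.

Rounding changes a coordinate by at most $\Delta/2$, and the samples used in $r(\mu)$ are at most $2\tau$ old. Hence each coordinate of $r-p$ is at most $5\Delta/2$ in absolute value. With $0\le\psi'\le3/2$ we obtain
\begin{gather}
\|r-p\|\le\eps,\qquad \|\dot r\|,\ \|\dot p\|\le4nV,\label{eq:rp}\\
\|p(\mu)-y^*(t_0)\|\le\eps\quad(\mu\le t_0),\qquad \|y^*(t)-v_0\|\le\eps/2\quad(t_0\le t\le t_1).\label{eq:start}
\end{gather}

The \emph{replay homotopy} is the $C^1$ map
\begin{equation}\label{eq:H}
H(x,\mu)=f(x)-\bigl(1-\chi(x)\bigr)\,p(\mu)-\chi(x)\,r(\mu).
\end{equation}
It does not contain the real time $t$. Write $Z=H^{-1}(0)\subset\R^{n+1}$ and $A=[D_xH\mid\partial_\mu H]$. Given a sign $\omega=\pm1$, at points where $A$ has rank $n$ let $\hat n$ be the unit kernel vector with $\omega\det\binom{A}{\hat n^T}>0$. It is $\omega$ times the normalized cofactor vector of the last row, so its last component is
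\begin{equation}\label{eq:rho}
\rho=\omega\,\det D_xH\big/\sqrt{\det AA^T}.
\end{equation}
Let $L>0$ be a Lipschitz constant of $Df$ on $\Ob$, and set
\[
\rho_0=\bigl(1+(8nV/\sigma)^2\bigr)^{-1/2},\qquad N=(1+2RL/\sigma)^n .
\]

\begin{lemma}[Uniform rank and length]\label{lem:uniform}
There are constants $\sigma_*>0$ and $\ell<\infty$, depending only on the design data, such that for every admissible reference and every $t_0$:
\begin{enumerate}
\item[(a)] $A$ has rank $n$ on $Z$, so $Z$ is a $C^1$ one-dimensional submanifold that is closed in $\R^{n+1}$. Moreover $\sigma_{\min}(A)\ge\sigma_*$ on $Z\cap(\Ob\times\R)$.
\item[(b)] For every $j$, the set $Z\cap(\Ob\times[t_j,t_{j+1}])$ has length at most $\ell$.
\item[(c)] On $Z$ we have $\sign\rho=\omega\sign\det Df(x)$, and $|\rho|\ge\rho_0$ if $x\in\Reg$.
\item[(d)] At points of $Z$ with $\mu\le t_1$, we have $\rho\ne0$ and $x\notin\partial\Omega$.
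\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Points with $x\in\Reg$.} We have $D_xH=Df-(r-p)\nabla\chi^T$, and the second term has norm at most $\sigma/2$ by \eqref{eq:design} and \eqref{eq:rp}. So $\sigma_{\min}(A)\ge\sigma_{\min}(D_xH)\ge\sigma/2$, and $\det D_xH$ has the sign of $\det Df$. The kernel of $A$ is spanned by $(-[D_xH]^{-1}\partial_\mu H,1)$, and $\|\partial_\mu H\|\le4nV$. This gives $|\rho|\ge\rho_0$.

Let $x\ne x'$ be zeros of $H(\cdot,\mu)$ in $\Reg$. Then
\[
\sigma\|x'-x\|-\tfrac L2\|x'-x\|^2\le\|f(x')-f(x)\|=|\chi(x')-\chi(x)|\,\|r-p\|\le\tfrac\sigma2\|x'-x\| ,
\]
so $\|x'-x\|\ge\sigma/L$. By comparison of volumes there are at most $N$ such zeros for each $\mu$. Since $\rho$ is the derivative of $\mu$ with respect to arc length, the area formula bounds the length of this part of $Z$ by $N\tau/\rho_0$ per slot.

\emph{Points with $x\notin\Reg$.} Near such a point $H=f(x)-r(\mu)$, and in particular $D_xH=Df$. Divide each slot into $n$ equal subintervals, and parametrize each one affinely by $\lambda\in[0,1]$. There $f(x)-r(\mu)$ is one of the maps
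\begin{equation}\label{eq:models}
E(x,\lambda)=f(x)-v-\varsigma\Delta\,\psi(\lambda)\,\mathbf e_i,\qquad v\in\mathcal V,\quad \varsigma\in\{0,\pm1\},\quad 1\le i\le n .
\end{equation}
This family is finite and does not depend on the reference. Consider a zero of $E$ in $\R^{n+1}$. If $\varsigma\psi'(\lambda)\ne0$, then $DE$ has rank $n$ by Definition~\ref{def:lattice}(ii). Otherwise $f(x)$ is a vertex, and $Df(x)$ is invertible by (i). Hence $E^{-1}(0)$ is a $C^1$ curve. Its intersection with $\Ob\times[0,1]$ is compact, so it has finite length and $\sigma_{\min}(DE)$ has a positive minimum on it. Taking the worst member of the family, and rescaling $\lambda$ by the fixed factor $\tau/n$, we obtain (a) and (b).

Part (c) follows from the two cases and \eqref{eq:rho}. Part (d) is clear for $x\in\Reg$. For $x\notin\Reg$ and $\mu\le t_1$ we have $f(x)=v_0$, and Definition~\ref{def:lattice}(i) applies.
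\end{proof}

We enlarge $\ell$ so that $\ell\ge\max\{R,\tau/\rho_0\}$, and put
\[
\kappa=\ell/\tau .
\]
This bounds the rate at which the reference generates new solution curve.

\begin{remark}[Why one parameter suffices]
One extra column cannot repair a rank drop of two. By part (a), the curve $Z$ contains no such point. The reference may pass exactly through the image of a point of any corank, or stay there. The staircase then goes around that image within distance $\eps$.
\end{remark}

\begin{proposition}[Polynomial maps]\label{prop:poly}
If $f$ is polynomial of degree at most $d\ge1$, then for every generic lattice one may take
\[
\kappa=d^n\bigl(1+3n^{5/2}RV/\eps\bigr)+N/\rho_0 .
\]
\end{proposition}

\begin{proof}
Consider a subinterval as in \eqref{eq:models} with $\varsigma\ne0$. The substitution $\lambda'=\psi(\lambda)$, a diffeomorphism of $(0,1)$, turns the zero set into part of a regular algebraic curve. Almost every hyperplane $x_j=\text{const}$ or $\lambda'=\text{const}$ meets it transversally, hence in at most $d^n$ points by B\'ezout's bound on nondegenerate solutions. Over $\Ob$, therefore, each $x_j$ has total variation at most $d^nR$, and $\mu$ has total variation at most $d^n\tau/n$. For $\varsigma=0$ the zero set consists of at most $d^n$ segments of length $\tau/n$. Summing over the coordinates and the $n$ subintervals, we may take $\ell=d^n(n^2R+\tau)+N\tau/\rho_0$.
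\end{proof}

\section{Nonlinear trajectory tracking}\label{sec:tracking}

\subsection{The control law}

For each $v\in\mathcal V$ fix a \emph{restart point} $x_v$ that minimizes $\|f-v\|$ on $\Ob$. If $f(x_v)=v$, then $x_v\in\Omega\setminus\mathcal D$ by genericity.

\begin{definition}[Replay control law]\label{def:law}
Fix a speed limit $k\ge8\kappa$ and a window $W\ge3\tau$. The controller works in cycles. The first starts at time $0$, and each later one starts when its predecessor ends. A cycle that starts at $t_0$ uses the homotopy \eqref{eq:H} with that $t_0$.
\begin{enumerate}
\item[(i)] \emph{Transfer.} Move in a straight line to $x_{v_0}$ at speed $k$. This takes at most $\ell/k\le\tau/8$.
\item[(ii)] \emph{Hold.} If $f(x_{v_0})\ne v_0$, apply $u=0$ until $t_1$ and end the cycle.
\item[(iii)] \emph{Continuation.} Otherwise set $\mu=t_{-1}$ and $\omega=\sign\det Df(x_{v_0})$. With $e=t-\mu$, apply
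\begin{equation}\label{eq:flow}
(u,\dot\mu)=\gamma\,\hat n,\qquad
\gamma=\begin{cases}1/\rho&\text{if }e\le0\text{ and }\rho>1/k,\\ k&\text{otherwise.}\end{cases}
\end{equation}
End the cycle at the first later time at which $x\in\partial\Omega$, or $\mu=t_{-1}$, or $e=W$.
\end{enumerate}
A time is \emph{locked} if it belongs to phase (iii) and $e=0$. It is \emph{held} if it belongs to phase (ii). All other times are \emph{transient}.
\end{definition}

The continuation starts on $Z$, because $H(\cdot,t_{-1})=f-v_0$. At a fold $\rho$ changes sign, the clock runs backward, and the output retraces the record while the state moves on another sheet. Solutions of \eqref{eq:flow} are absolutely continuous and satisfy it almost everywhere. Since $\gamma$ is discontinuous, their existence and uniqueness need proof.

Let $c(s)=(X(s),M(s))$ be the arc-length parametrization of the component of $Z$ with $c(0)=(x_{v_0},t_{-1})$ and $c'=\hat n$. As $Z$ is closed, $c$ is defined for all $s$. It is injective, or periodic if the component is a circle. Put $S(t)=\inf\{s\ge0:M(s)\ge t\}$, with $\inf\emptyset=\infty$.

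\begin{lemma}[Locking]\label{lem:lock}
Let the continuation start at time $t_c$, and disregard the conditions that end the cycle. Then \eqref{eq:flow} has exactly one solution on every interval $[t_c,T]$. It satisfies $e\ge0$ and equals $c(s(t))$, where
\begin{equation}\label{eq:skorokhod}
s(t)=\min\Bigl\{k(t-t_c),\ \min_{t_c\le t'\le t}\bigl[S(t')+k(t-t')\bigr]\Bigr\}.
\end{equation}
Whenever $e=0$ we have $\rho\ge0$.
\end{lemma}

\begin{proof}
The function $S$ is nondecreasing and lower semicontinuous, so the minimum is attained. Since $M(0)<t$, for finite $s\in[0,S(t)]$ we have $M(s)\le t$, with equality exactly when $s=S(t)$. At that point $\rho=M'(s)\ge0$.

\emph{Existence.} The function \eqref{eq:skorokhod} is nondecreasing, $k$-Lipschitz and at most $S$. So $e\ge0$, with equality exactly where $s=S$. If $s(t)<S(t)$ and $t>t_c$, the minimum is attained by the first term or at some $t'<t$. That term bounds $s$ from above on a left neighbourhood of $t$, and the Lipschitz bound gives the reverse inequality. The left derivative of $s$ is therefore $k=\gamma$. Almost every zero of $e$ is a nonisolated zero at which $s$ is differentiable. There $\rho\dot s=1$, so $\rho\ge1/k$ and again $\dot s=\gamma$.

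\emph{Uniqueness.} Any solution conserves $H$, so it has the form $c(\tilde s(t))$ with $\dot{\tilde s}=\gamma\in(0,k]$. Since $\dot e=1-\gamma\rho\ge0$ when $e\le0$, it keeps $e\ge0$. Thus $\tilde s(t)\le S(t)$, for otherwise $\mu$ would have reached $t$ before time $t$. With the Lipschitz bound this gives $\tilde s\le s$. If $t'$ is the last zero of $e$ in $[t_c,t]$, then $\tilde s(t)=S(t')+k(t-t')$. If there is none, then $\tilde s(t)=k(t-t_c)$. In both cases $\tilde s(t)\ge s(t)$.
\end{proof}

\subsection{Crossing singularities and re-locking}

The size of an excursion depends on how long the reference stays over the folded part of the map. Let $\mathcal F$ be the closure of $f(\{x\in\Omega:\det Df(x)<0\})$. The following conditions are used only in the second half of item~3 below. They do not refer to the closed loop.
\begin{itemize}
\item[(B1)] $\dist(y^*(t),f(\partial\Omega))>\eps$ for all $t$.
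\item[(B2)] The closed $\eps$-ball about $y^*(0)$ lies in $f(\Omega)\setminus\mathcal F$.
\item[(B3)] No time interval on which $\dist(y^*(t),\mathcal F)\le\eps$ is longer than $\delta$.
\end{itemize}

\begin{theorem}[Crossing and re-locking at arbitrary singularities]\label{thm:main}
Let Assumption~\ref{as:basic} hold, and fix design data with a generic lattice. For every $k\ge8\kappa$, $W\ge3\tau$, $x(0)\in\Ob$ and every admissible reference, the law of Definition~\ref{def:law} has the following properties.
\begin{enumerate}
\item[1.] (No blow-up.) The closed loop has a unique solution on $[0,\infty)$, which depends causally on the reference. It satisfies $x\in\Ob$ and $\|u\|\le k$. Each cycle lasts at least $\tau$, and $\sigma_{\min}(A)\ge\sigma_*$ throughout the continuation.
\item[2.] (Accuracy.) At locked times $\|y-y^*\|\le\eps\chi(x)$. If also $\chi(x)=0$, then $y=y^*$ and $u=Df(x)^{-1}\dot y^*$. Lock is kept for as long as $x\in\Reg$. At held times $\|y-y^*\|\le\gap(y^*)+\eps$. A time $t$ is not held if the closed $\eps$-ball about $y^*(t)$ lies in $f(\Ob)$.
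\item[3.] (Bounded excursion.) During the continuation $\|y-y^*\|\le\eps+Ve\le\eps+VW$. If \textup{(B1)--(B3)} hold and $W\ge2\delta+3\tau$, then the first cycle never ends, and for all $t\ge3\kappa\tau/k$,
\begin{equation}\label{eq:excursion}
0\le e(t)\le\delta+\frac{2\kappa(\delta+2\tau)}k,\qquad \bigl\|y(t)-y^*(t-e(t))\bigr\|\le\eps .
\end{equation}
\item[4.] (Re-locking.) In any time interval of length $T$, the transient times have measure at most $\kappa(4T+3W)/k$. No interval of transient times is longer than $6\kappa W/k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Lemma~\ref{lem:lock} gives existence and uniqueness within a cycle, and $\|u\|\le\gamma\le k$ during the continuation. Since $\mu\le t$, the right-hand side uses only past data, so uniqueness implies causality. Transfers stay in $\Ob$ by convexity, and a continuation ends when it reaches $\partial\Omega$. The bound on $A$ is Lemma~\ref{lem:uniform}(a).

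A cycle with a hold lasts exactly $\tau$. A continuation starts with $\rho>0$, by the choice of $\omega$. For $t\le t_1$ we have $\mu\le t_1$, so Lemma~\ref{lem:uniform}(d) keeps $\rho>0$ and $x\notin\partial\Omega$. Then $\mu$ is strictly increasing and $e\le2\tau<W$. Hence no cycle ends before $t_1$, and the cycles cover $[0,\infty)$.

\emph{Item 2.} At a locked time, $H=0$ reads $y-y^*=\chi(x)(r-p)$, and \eqref{eq:rp} gives the bound. At such a time $\rho\ge0$ by Lemma~\ref{lem:lock}. If $x$ is in $\Reg$ and remains there, Lemma~\ref{lem:uniform}(c) and continuity keep $\rho\ge\rho_0\ge1/\kappa>1/k$. Then $\dot e\le0$, so $e$ remains zero and the cycle does not end. Where $\chi=0$ we have $x\in\Reg$ and $\nabla\chi=0$. So at a locked time $A=[Df\mid-\dot y^*(t)]$ and $\dot\mu=1$, which gives $u=Df^{-1}\dot y^*$.

At a held time $\|y^*-v_0\|\le\eps/2$ by \eqref{eq:start}, and $v_0\notin f(\Ob)$. This proves the last claim. Since $\gap$ is $1$-Lipschitz, also
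\[
\|y-y^*\|\le\gap(v_0)+\eps/2\le\gap(y^*)+\eps .
\]

\emph{A travel bound.} Until $\mu$ returns to $t_{-1}$, the flow visits no point of $Z$ twice. Indeed $s(t)$ is strictly increasing, and a circle closes at $c(0)$, where $\mu=t_{-1}$. An interval of length $h$ is covered by at most $h/\tau+2$ slots. So by Lemma~\ref{lem:uniform}(b), before such a return, and while $x\in\Ob$ and $\mu$ stays in an interval of length $h$,
\begin{equation}\label{eq:travel}
\text{the distance travelled along $Z$ is at most }\kappa(h+2\tau).
\end{equation}

\emph{Item 3.} If $\mu\ge t_0$, then $\|y-y^*(\mu)\|\le\eps$ by \eqref{eq:rp} and \eqref{eq:H}. If $\mu<t_0$, then $y$ is a convex combination of $p(\mu)$ and $v_0$, so $\|y-y^*(t_0)\|\le\eps$ by \eqref{eq:start}, and $t-t_0\le e$. In both cases $\|y-y^*(t)\|\le\eps+Ve$.

Now assume (B1)--(B3) and take $t_0=0$. By (B2) the vertex $v_0$ is attained and $\omega=+1$. A point of $Z$ with $x\in\partial\Omega$ would have $f(x)=r(\mu)$, which is within $\eps$ of $y^*(\max\{\mu,0\})$. This is excluded by (B1), so the whole curve $c$ lies in $\Omega\times\R$. We follow the solution of Lemma~\ref{lem:lock} and show that the other two end conditions are never met.

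A locked time occurs no later than $3\ell/k=3\kappa\tau/k<t_1$. Otherwise, since $t_c\le\ell/k$, the flow would travel more than $2\ell$ before time $t_1$. But until then $\mu$ increases within the two slots $[t_{-1},t_1]$, which contradicts Lemma~\ref{lem:uniform}(b).

Call $m\ge0$ \emph{clear} if $\dist(y^*(m),\mathcal F)>\eps$. For $\mu$ near a clear value we have $\dist(p(\mu),\mathcal F)>\eps$. On the curve this gives $f(x)\notin\mathcal F$, so $\det Df(x)\ge0$ and $\rho\ge0$. Hence $\mu$ cannot decrease near $m$, and once $\mu\ge m$ it remains so. The value $0$ is clear by (B2). Thus $\mu\ge0$ from the first locked time on. This excludes a return to $t_{-1}$ and proves the second estimate in \eqref{eq:excursion}.

Let $t$ be at or after the first locked time, and let $t'\le t$ be the last one. For each $\delta'>\delta$ the interval $[t'-\delta',t']$ contains a clear value, either $0$ or one given by (B3). Therefore
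\begin{equation}\label{eq:barrier}
\mu\ge t'-\delta\quad\text{on }[t',t].
\end{equation}
The speed on $(t',t]$ is $k$, so \eqref{eq:travel} gives $k(t-t')\le\kappa(t-t'+\delta+2\tau)$. Hence
\[
e(t)\le\delta+(t-t')\le\delta+\frac{\kappa(\delta+2\tau)}{k-\kappa}\le\delta+\frac{2\kappa(\delta+2\tau)}k\le\delta+\frac{\delta+2\tau}4<W .
\]

\emph{Item 4.} Let $I$ be an interval of length $T$. By item~1 it meets at most $T/\tau+2$ cycles. Let $T_i$ be the time that the $i$-th of them spends in $I$. Each transfer takes at most $\kappa\tau/k$, and during the rest of the transient time the flow moves along $Z$ at speed $k$.

For a cycle that starts in $I$, the clock stays during $I$ in $[t_{-1},t_0+T_i]$. This interval begins at a slot boundary and is covered by at most $T_i/\tau+2$ slots. The cycle therefore contributes at most $\kappa(T_i+3\tau)/k$. At most one of the cycles starts before $I$. Since $0\le e\le W$, its clock stays in an interval of length $T_i+W$, and by \eqref{eq:travel} it contributes at most $\kappa(T_i+W+3\tau)/k$. The total is at most
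\[
\frac\kappa k\Bigl(T+W+3\tau\bigl(T/\tau+2\bigr)\Bigr)\le\frac{\kappa(4T+3W)}k .
\]
If all of $I$ is transient, then $T\le T/2+3\kappa W/k$, which is the last claim.
\end{proof}

\begin{remark}[Two special cases]
If $\det Df\ge0$ on $\Omega$, then $\mathcal F$ is empty and $\delta=0$. Under (B1) and (B2) the error is then at most $\eps+4V\kappa\tau/k$ at \emph{every} time $t\ge3\kappa\tau/k$. This covers $x\mapsto x^3$ and the corank-two maps $z\mapsto z^d$ of $\mathbb C$. In the example of Section~\ref{sec:motivating}, let the reference rest at $(5,-1)$ after $t=2$. There $\mathcal F\subset\{|y_1-\phi(y_2)|\le2\}$, so (B1)--(B3) hold with $\delta=2$ on a large box for small $\eps$. With $W\ge4+3\tau$ the replay controller changes sheet and re-locks without a restart.
\end{remark}

\subsection{Restarting without a table}

The restart points carry global information about $f$. A table alone would already give short transients, by jumping to a new entry at every sample. What the continuation adds is uninterrupted exact tracking on the regular set and the control of the output path in item~3. Under the conditions of that item only one root of $f=v_0$ is needed, at the start. The next result uses the homotopy of \cite{CMY} to remove the table for all admissible references.

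\begin{proposition}[Restart by continuation]\label{prop:online}
Suppose that for some $\bar x\in\Omega$,
\begin{equation}\label{eq:outward}
(1-\lambda)(x-\bar x)+\lambda\bigl(f(x)-v\bigr)\ne0\qquad\text{if }x\in\partial\Omega,\ \lambda\in[0,1],\ \dist(v,Y)\le\eps .
\end{equation}
Replace the transfer by the following motion at speed $k$: go straight to $\bar x$, then follow the zero curve of the expression in \eqref{eq:outward}, with $v=v_0$, from $(\bar x,0)$ until $\lambda=1$. For almost every shift of the lattice, Theorem~\ref{thm:main} holds for this controller, with a larger $\kappa$ that is still independent of the reference, and no time is held. During operation the controller evaluates $f$, $\chi$ and their first derivatives at the current state only.
\end{proposition}

\begin{proof}
For $\lambda>0$ the zero set is the level set at $v$ of the $C^2$ map $f(x)+(\lambda^{-1}-1)(x-\bar x)$. By Sard's theorem and Lemma~\ref{lem:generic}, for almost every shift the lattice is generic and all its vertices are regular values of this map. At $\lambda=0$ the only zero is $\bar x$, and it is nondegenerate. So for $v\in\mathcal V$ the zero set in $\Ob\times[0,1]$ is a compact one-manifold. It avoids $\partial\Omega$, and its boundary consists of its points with $\lambda\in\{0,1\}$. The arc from $(\bar x,0)$ thus has finite length and ends at a point $(x_v,1)$ with $f(x_v)=v$.

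Enlarge $\ell$ to exceed $R$ plus the largest of these finitely many lengths. The proof of Theorem~\ref{thm:main} used only that a transfer stays in $\Ob$, respects $\|u\|\le k$, and reaches $x_{v_0}$ within time $\ell/k$.
\end{proof}

Condition \eqref{eq:outward} holds on a large ball if $\langle f(x),x\rangle/\|x\|\to\infty$. It holds on a box if each $f_i-v_i$ is negative on the lower $i$-th face and positive on the upper one. The map \eqref{eq:example} is of the second kind.

\section{Reflection, crossing and the limits of tracking}\label{sec:reflection}

When the reference leaves the reachable set across a fold, the desired motion is to stay at the fold and return. This is obtained by taking $\Omega$ on one sheet.

\begin{proposition}[Reflection]\label{prop:reflect}
Suppose that for each $y\in Y$ the function $\|f-y\|$ has exactly one minimizer on $\Ob$, and let $\zeta>0$. If $\eps$ is small enough, the law of Definition~\ref{def:law} with $W=3\tau$ and $k\ge8\kappa$ satisfies
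\[
\|y(t)-y^*(t)\|\le\gap(y^*(t))+\zeta\qquad\text{for all }t\ge R/k
\]
and all admissible references.
\end{proposition}

\begin{proof}
Call $\|f(x)-y\|-\gap(y)$ the excess of $x$ for $y$. Let $m(\eps)$ be the supremum over $y\in Y$ of the diameter of the set of states in $\Ob$ with excess at most $2\eps$. By compactness and uniqueness of the minimizer, $m(\eps)\to0$ as $\eps\to0$.

By items~2 and~3 and $VW=3\Delta\le\eps$, the excess for $y^*(t)$ is at most $2\eps$ during holds and continuations. Any transfer after the first therefore starts with excess at most $2\eps$ for $y^*(t_0)$. It ends at $x_{v_0}$, whose excess is at most $\eps$, so its length is at most $m(\eps)$. The reference moves by less than $\eps$ in the meantime. The excess during the transfer is thus at most $4\eps+m(\eps)\max_{\Ob}\|Df\|$, which tends to zero. The first transfer is over by time $R/k$.
\end{proof}

The hypothesis holds for the fold $(x_1^2,x_2,\dots,x_n)$ on a box with one face in $\{x_1=0\}$, since the map is injective there and its image is convex.

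In a crossing, the term $\delta$ in \eqref{eq:excursion} comes from the clock running backward. We next show that this happens only on plants for which some reference and initial state force an error on every controller, even one with preview and unlimited speed. Call $f$ \emph{trackable} if the following holds. Let $x^\circ\in\Omega$, and take any $C^1$ path on a compact time interval that starts at $f(x^\circ)$, runs along a straight segment, and stays within $\eps$ of $Y$. Then continuous trajectories from $x^\circ$ can follow this path with arbitrarily small uniform error.

\begin{proposition}[No backtracking on trackable plants]\label{prop:forced}
If $f$ is trackable and \textup{(B1)} and \textup{(B2)} hold, then item~3 of Theorem~\ref{thm:main} holds with $\delta=0$, whether or not \textup{(B3)} does.
\end{proposition}

\begin{proof}
Condition (B3) was used only for \eqref{eq:barrier}, so it suffices to show that $M$ is nondecreasing on $[0,\infty)$. Suppose not. Since $M'(0)>0$, there is $\bar s$ such that the maximum $m$ of $M$ on $[0,\bar s]$ exceeds both endpoint values. Let $[s_1,s_2]$ be a component of the set where it is attained. There $\rho=0$, so $X(s)\in\mathcal D$ by Lemma~\ref{lem:uniform}(c). Hence $r(m)=f(X(s))$ is a critical value and cannot be a vertex. So $m$ is interior to a subinterval $[m_-,m_+]$ on which $r$ runs along a lattice edge.

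On the open set $O=(\Omega\setminus\Reg)\times(m_-,m_+)$ we have $H=f-r$. Choose $s_1'<s_1$ and $s_2'>s_2$ in $(0,\bar s)$ with $M(s_1'),M(s_2')<m$ and $c([s_1',s_2'])\subset O$. The set $J=c([s_1',s_2'])\cap\{\mu=m\}$ is compact. It lies in $c((s_1',s_2'))$, which is open in $Z$. So $J$ has an open neighbourhood $\mathcal N$ with compact closure in $O$ such that $\overline{\mathcal N}\cap Z\subset c((s_1',s_2'))$.

All zeros of $H$ in $\overline{\mathcal N}\cap\{\mu\ge m\}$ then belong to $J$. Thus $\|f(x)-r(\mu)\|\ge\eta>0$ on the compact set $\partial\mathcal N\cap\{\mu\ge m\}$. The graph of any continuous trajectory on $[m,m_+]$ that starts at $X(s_1)$ must meet this set. So no such trajectory follows $r$ with error below $\eta$, and $f$ is not trackable.
\end{proof}

\begin{proposition}[The order $1/k$ and the tolerance are necessary]\label{prop:limits}
Let $n=1$, and let $x$ be any trajectory with $|u|\le k$, where $k\ge1$.
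\begin{enumerate}
\item[(a)] For $f(x)=x^3-3x$ and $y^*=-6\cos t$, the error exceeds $1/2$ for a total time of at least $1/k$ in each interval $[j\pi,(j+1)\pi]$.
\item[(b)] For $f(x)=x^3$ and $y^*=\alpha\sin(t/\alpha)$ with $0<\alpha\le1$, the times at which $y=y^*$ have upper density at most $3k\alpha^{2/3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By symmetry take $j=0$, so that $y^*$ is increasing. Let $B$ be the set of times in $[0,\pi]$ with error above $1/2$, and suppose that $|B|<1/k$. There are times $t'\le\pi/3$ and $t''\ge2\pi/3$ in $[0,\pi]\setminus B$, and then $x(t')<-2$ and $x(t'')>2$. For $\xi\in[-1,1]$ let $t(\xi)$ be the first time after $t'$ at which $x=\xi$. It increases with $\xi$.

If $\xi<\xi'$ and neither $t(\xi)$ nor $t(\xi')$ is in $B$, then $f(\xi)-f(\xi')\le1$. But $f$ is decreasing on $[-1,1]$ and drops by at least $2$ on each unit subinterval, so $\xi'-\xi<1$. Hence $x(B)$ has measure at least $1$. As $x$ is $k$-Lipschitz, $|B|\ge1/k$, a contradiction.

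(b) At almost every time with $y=y^*$ the derivatives agree too. There $|\cos(t/\alpha)|=3x^2|u|\le3k\alpha^{2/3}$. The set where $|\cos|\le z$ has density at most $z$.
\end{proof}

The references in (b) are all admissible for $Y=[-1,1]$ and $V=1$. So no speed limit gives exact tracking for a fixed positive fraction of the time on all admissible references.

\section{Extension to dynamic plants}\label{sec:dynamic}

One lattice serves all references, including those generated by the closed loop itself. This lets us treat an internal state as part of the reference. Consider the smooth plant
\begin{equation}\label{eq:dyn}
\xi^{(\nu)}=F(\bar\xi,z)+G(\bar\xi,z)\,u,\qquad \dot z=q(\xi,z),\qquad y=h(\xi,z),
\end{equation}
where $\xi,u,y\in\R^m$, $\nu\ge1$, $\bar\xi=(\xi,\dots,\xi^{(\nu-1)})$, and $G$ is everywhere invertible. The decoupling matrix is $\Lambda=D_\xi h\,G$. The relative degree is $\nu$ where $\Lambda$ is invertible, and we place no restriction on how $\Lambda$ loses rank.

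\begin{assumption}\label{as:dyn}
The state $\xi$ starts in $\Ob$, where $\Omega\subset\R^m$ is bounded, open and convex, with $\xi^{(j)}(0)=0$ for $1\le j<\nu$. There is a compact set $K$ in which $z$ remains whenever $\xi$ is a continuous path in $\Ob$. For all $(y,z)$ in a neighbourhood of $Y\times K$, the equation $h(\xi,z)=y$ has a solution in $\Ob$.
\end{assumption}

Input-to-state stability of the $z$-dynamics provides such a $K$. Let $K'$ be a compact neighbourhood of $K$ so small that the solvability condition still holds near $Y\times K'$, and let $B$ be an open ball containing $K'$. We run the controller of Definition~\ref{def:law} on an internal state $\hat x=(\hat\xi,\hat z)$, with
\[
\hat f(\hat\xi,\hat z)=\bigl(h(\hat\xi,\hat z),\hat z\bigr),\qquad \hat y^*(t)=\bigl(y^*(t),z(t-1/k)\bigr),\qquad \hat x(0)=(\xi(0),z(0)).
\]
Its region is $\Omega\times B$, its reference set is $Y\times K'$, and its reference speed is $\hat V=V+\max_{\Ob\times K}\|q\|$. For $t<0$ we set $z(t)=z(0)+t\dot z(0)$. Finally we choose $u$ so that
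\begin{equation}\label{eq:filter}
\bigl(1+k^{-2}\tfrac{d}{dt}\bigr)^\nu\xi=\hat\xi .
\end{equation}

\begin{corollary}[Dynamic tracking]\label{cor:dynamic}
Under Assumption~\ref{as:dyn}, let $\eps$ be small enough, the lattice generic, and $k$ large enough. For every admissible reference the closed loop has a unique solution on $[0,\infty)$. Its state and control are bounded, by constants that depend on $k$. No time is held, the transients obey item~4 of Theorem~\ref{thm:main}, and at locked times
\[
\|y-y^*\|\le C\bigl(\eps\chi(\hat x)+1/k\bigr),
\]
where $C$ is independent of $\eps$, $k$ and the reference.
\end{corollary}

\begin{proof}
Equation \eqref{eq:filter} is the cascade $\dot\xi_j=k^2(\xi_{j-1}-\xi_j)$ with $\xi_0=\hat\xi$, $\xi_\nu=\xi$ and equal initial values. Each $\xi_j$ is a weighted average of past values of $\xi_{j-1}$, so it stays in $\Ob$. If $\xi_{j-1}$ is $k$-Lipschitz, then $\|\xi_j-\xi_{j-1}\|\le1/k$, and so $\xi_j$ is $k$-Lipschitz too. Hence $\|\xi-\hat\xi\|\le\nu/k$ and $z\in K$. The derivatives of $\xi$ up to order $\nu$ are linear combinations of the $\xi_j$, so they and $u$ are bounded.

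Suppose that the loop has been solved on $[0,T]$, where $T\ge0$. Then $\hat y^*$ is known on $[0,T+1/k]$. It is $C^1$ with speed at most $\hat V$, and for large $k$ its second component lies in the interior of $K'$. By bringing that component to rest we can extend $\hat y^*$ to an admissible reference. By causality, Theorem~\ref{thm:main} determines $\hat x$ on $[0,T+1/k]$ independently of the extension, and this determines $\xi$ and $z$ there. Induction gives a unique global solution, for which $\hat y^*$ is admissible.

The compact set $Y\times K'$ is interior to $\hat f(\Ob\times\overline B)$, so no time is held if $\eps$ is small. At a locked time, item~2 gives $\|h(\hat\xi,\hat z)-y^*\|\le\eps\chi(\hat x)$ and $\|\hat z-z\|\le\eps\chi(\hat x)+\hat V/k$. The estimate follows because $h$ is Lipschitz on $\Ob\times\overline B$.
\end{proof}

The class \eqref{eq:dyn} contains the relative-degree-one example of \cite{B26}. It does not contain the relative-degree-two example there, in which the input gain vanishes. Some restriction on the gain is needed: the output of $\dot x=xu$, $y=x$ cannot change sign under any bounded control.

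\section{Conclusion}\label{sec:conclusion}

For square $C^2$ kinematic systems on a bounded convex region, and references of known range and speed, bounded crossing and re-locking up to a tolerance need no assumption on the singularities. Replaying the reference gives a solution curve that does not move, and rounding to a generic lattice gives that curve a uniform rank margin and a uniform length per unit time. Compared with \cite[Theorem~1]{B26}, the closed-loop hypotheses (A2) and (A3) disappear, the bound on the control is prescribed, the locked error on the chosen regular set is zero, and every transient ends within time $O(1/k)$.

These guarantees are for a different control law, as Proposition~\ref{prop:trap} shows they must be, and the change has costs. The controller stores the reference over a window of length $W+2\tau$ and commands discontinuous velocities. The constant $\kappa$ may grow as $\eps$ decreases, and we have bounded it explicitly only for polynomial maps. Without \eqref{eq:outward} the controller may need a table of set-point solutions, and outside the setting of Proposition~\ref{prop:reflect} a restart can cause a brief but large error. Acceleration limits, model errors and singular input gains are not treated here.

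\end{document}
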